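# On the Sample Size for Selecting the Variables of a Linear Treatment Rule without a Correct Outcome Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized outcome weighted learning aims to find the covariates that determine the best treatment without modelling the outcome. We study how many patients any method needs for this task. Suppose that the optimal rule in a randomized trial is linear in at most $s$ of $p\ge 2s$ covariates, has a small intercept, and has normalized nonzero coefficients of size at least $\delta\le1/(2\sqrt s)$. The treatment contrast is the linear index times an unknown bounded nonnegative function, which stays away from zero near the decision boundary and varies by at most $\varepsilon$. For sub-Gaussian noise and independent covariates with regular two-dimensional marginals, the minimax sample size for exact selection is

$$\frac{\log p}{\delta^2}\Big(1+\frac{\varepsilon}{\delta}\Big)+\frac{s\varepsilon^2}{\delta^2}\Big(1+\frac{\varepsilon^2}{\delta}\Big),$$

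up to constants and a factor $(\log s)^{3/2}$ in the second term. A polynomial-time procedure attains the upper bound. For coefficients of comparable size, any fixed $\varepsilon>0$ raises the requirement from $s\log p$ to about $s^{5/2}+s^{3/2}\log p$, and this many patients also suffice for dependent covariates. If arbitrarily small coefficients are allowed and $3\le s\le p^{1/3}$, then for fixed $\varepsilon>0$ and small $\delta$, finding those above $\delta$ without false selections takes exactly the order $s\log p/\delta^3$.

**Keywords:** Minimax lower bound; Model misspecification; Personalized medicine; Variable selection

## 1. Introduction

A covariate can be related to the outcome of a trial in three ways. It can predict the outcome under both treatments, change the size of the treatment effect, or change which treatment is better. Only the third kind needs to be measured before a patient is treated (Gunter et al., 2011).

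Penalized regression methods estimate sparse treatment rules through a linear model for the outcome or the treatment contrast (Qian & Murphy, 2011; Lu et al., 2013). When that model is wrong, they can confuse the second kind of covariate with the third. To avoid this, Song et al. (2015) added a SCAD penalty to the outcome weighted learning of Zhao et al. (2012), and stated selection consistency and an oracle property in fixed dimension. Their target is the minimizer of a weighted hinge risk, which they suppose to be linear. With positive rewards, however, the unrestricted minimizer is the sign of the contrast, which is not linear for a nonconstant rule on continuous covariates. Their motivating question therefore remains: when only the rule is known to be linear, how hard is it to find its variables?

In a correct linear model with unit signal, about $\log p/\delta^2$ observations suffice to find coefficients of size $\delta\le s^{-1/2}$ (Wainwright, 2009). When only the rule is linear, estimation has cube-root rates (Kim & Pollard, 1990) unless further structure is imposed (Feng et al., 2022; Liu et al., 2026). For the related binary choice model, Mukherjee et al. (2021) obtained the Euclidean rate $(s\log p/n)^{1/3}$ up to logarithms, using a combinatorial estimator. Thresholding at this rate selects variables from about $s\log p/\delta^3$ observations. Polynomial-time methods for noisy sparse halfspaces also control prediction or Euclidean error (Zhang et al., 2020; Zhang & Li, 2021). Euclidean error bounds do not settle the selection problem, since in regression one coefficient is far easier to learn than the whole vector.

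We show that this advantage essentially disappears without a correct outcome model, and we describe how it disappears as the relative model error $\varepsilon$ grows. Our results assume sub-Gaussian noise, regular covariate marginals and a small intercept (Section 3). Theorem 1 gives the sample size displayed in the abstract for independent covariates. Theorem 2 gives a sample size that is sharp up to constants when there is no minimum signal condition, $s\le p^{1/3}$ and $\varepsilon/\delta$ is large. Theorem 3 extends the upper bounds for fixed $\varepsilon$ to dependent covariates.

The mechanism is as follows. A relative error $\varepsilon$ can conceal a coefficient $\delta$ except among patients within $\delta/\varepsilon$ of the decision boundary. To locate those patients, one must learn all the other coefficients to *total* accuracy $\delta/\varepsilon$. The main work is to prove that no procedure can avoid this step, apart from logarithms.

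Several ingredients come from earlier work. The error model resembles the gap-adjusted misspecification of Liu et al. (2023). Localization near the boundary is due to Balcan et al. (2007), and our gradient analysis follows Zhang et al. (2020) and Zhang & Li (2021). The lower bounds combine mixture hypotheses (Lepski et al., 1999), a hidden direction (Diakonikolas et al., 2017), an oscillating perturbation as in deconvolution (Fan, 1991), and a sparse prior as in Cai & Guo (2017). Chen et al. (2026) find a different obstacle to coordinatewise recovery in linear regression, arising when the signal may depend on the realized design.

Section 2 describes the procedure, Section 3 states the results and Section 4 discusses their limits. Proofs are in the Appendix.

## 2. Method

### 2.1. The selection problem

We observe $n$ independent copies of $(X,A,R)$. Here $X\in\mathbb R^p$ holds the covariates, $A\in\{-1,1\}$ is assigned with known positive probability $\pi(A\mid X)$, and $R$ is the reward. Define

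$$Y=\frac{AR}{2\pi(A\mid X)},\qquad \tau(x)=E(Y\mid X=x)=\tfrac12\{E(R\mid x,A=1)-E(R\mid x,A=-1)\}.$$

The rule $\operatorname{sign}\tau$ is optimal. Write $\tilde X=(1,X')'$ and suppose that

$$\tau(x)=m(x)f(x),\qquad f(x)=\theta'\tilde x,\qquad \theta=(\theta_0,\beta')',\qquad\|\theta\|=1,$$

where $m\ge0$ is unknown and may depend on all $p$ covariates. The aim is to recover $\mathcal M=\{j\ge1:\theta_j\ne0\}$. A covariate that enters only $m$ or the main effect is not in $\mathcal M$.

The number $\varepsilon$ bounds the oscillation of $m$, so $\varepsilon=0$ means that the contrast is exactly linear. For example, $m$ may be an unknown adherence rate.

### 2.2. Localized selection

The procedure uses $s$, $\delta$, $\varepsilon$ and the regularity constant $L$ of Section 3. The constants $c_0,c_1,r_0,\kappa$ depend only on $L$ and are fixed in the Appendix. Each average $\mathbb P_n$ uses a fresh batch of patients. We write $w=(w_0,\omega')'$.

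**Refine$(\mathcal C,r,a)$.** Given a compact convex set $\mathcal C$, put $b=\kappa r/(\varepsilon+r)$ and $J=\lceil\kappa^{-2}\rceil$. Starting from any $w_1\in\mathcal C$, iterate

$$w_{t+1}=\operatorname{Proj}_{\mathcal C}\Big[w_t+\frac{\kappa}{b}\,\mathbb P_n\big\{(Y-aw_t'\tilde X)\tilde X\,1(|w_t'\tilde X|\le b)\big\}\Big].$$

Let $\bar w$ be the average of $w_1,\dots,w_J$. Keep its intercept and its $s$ largest slopes in absolute value, and rescale to unit length.

**Step 1.** Let $\hat\mu=\mathbb P_n(Y\tilde X)$ and

$$\mathcal C_0=\{w:|w_0|\le c_0,\ \|\omega\|\le1,\ \|\omega\|_1\le\sqrt s,\ \hat\mu'w\ge2c_1\}.$$

Set $\hat w=\text{Refine}(\mathcal C_0,2,0)$.

**Step 2.** Choose a target radius $r_*=2^{-i_*}r_0$. For $r=r_0,r_0/2,\dots,2r_*$, do the following.

- Let $T$ consist of the intercept and the support of $\hat w$.
- Let $k=\min(s,\lceil r^2/\delta^2\rceil)$ if the nonzero slopes are known to be at least $\delta$ in size, and $k=s$ otherwise.
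- Let $a$ be $\mathbb P_n(Y\hat w'\tilde X)/\mathbb P_n(\hat w'\tilde X)^2$, truncated to $[0,L]$.
- Replace $\hat w$ by $\text{Refine}(\mathcal C,r,a)$, where $\mathcal C=\{w:\|w-\hat w\|\le r,\ \|w_{T^c}\|_1\le r\sqrt k\}$.

**Step 3 (independent covariates).** Select $j$ if $|\hat w_j|>r_*$. For every other $j$, compute

$$S_j=\mathbb P_n\big\{YX_j\,1(|\hat w'\tilde X-\hat w_jX_j|\le r_*)\big\}$$

from one common batch, and select $j$ if $|S_j|$ exceeds a fixed multiple of $\delta r_*$.

The procedure consists of sample averages and $O(1+i_*)$ projections onto explicit convex sets, so it runs in polynomial time.

## 3. Theoretical Results

Fix $L\ge L_0$, where $L_0\ge3$ is a sufficiently large absolute constant. Throughout, $c$ and $C$ are positive constants depending only on $L$, and $0\le\varepsilon\le L$.

- **A1** For every orthonormal pair $e_1,e_2\in\mathbb R^p$, the vector $(e_1'X,e_2'X)$ has a density that is at most $Le^{-\|y\|^2/L}$ everywhere and at least $1/L$ on $[-1/L,1/L]^2$.
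- **A2** $E[\exp\{(Y-\tau(X))^2/L\}\mid X]\le2$.
- **A3** $\tau=mf$ with $|\mathcal M|\le s$ and $|\theta_0|\le c_0$. Moreover $0\le m\le L$, $m\ge1/L$ wherever $|f|\le1$, and $\sup m-\inf m\le\varepsilon$.
- **A4** $|\theta_j|\ge\delta$ for all $j\in\mathcal M$.
- **A5** The coordinates of $X$ are independent with mean zero.

Condition A1 holds in every dimension for isotropic log-concave sub-Gaussian laws. Indeed, their planar marginals are bounded below near the origin (Lovász & Vempala, 2007, Theorem 5.14). By log-concavity, a small disc around $y/2$ has probability at least a constant times the square root of the density at $y$, which gives the upper bound.

Under equal randomization, Condition A2 allows any bounded main effect. When $\varepsilon=L$, Condition A3 restricts only the sign and order of magnitude of $\tau$. The simulation models of Song et al. (2015) satisfy A1–A5 with $\varepsilon=0$, for suitable $L$ and $\delta$.

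Define

$$N_1=\frac{\log p}{\delta^2}\Big(1+\frac{\varepsilon}{\delta}\Big),\qquad N_2=\frac{s\varepsilon^2}{\delta^2}\Big(1+\frac{\varepsilon^2}{\delta}\Big).$$

### Theorem 1

*Let $s\ge2$, $p\ge\max(2s,16)$ and $0<\delta\le1/(2\sqrt s)$.*

*(a) Under A1–A5, Steps 1–3 use at most $C(N_1+N_2)$ patients and return $\mathcal M$ with probability at least $1-1/p$.*

*(b) If $n\le c\{N_1+N_2/(\log s)^{3/2}\}$, every procedure fails to return $\mathcal M$ with probability greater than $1/4$ under some distribution satisfying A1–A5.*

*(c) Suppose also that $s\ge C$, $\varepsilon\ge C\delta\sqrt{\log s}$ and $n\le cN_2/(\log s)^{3/2}$. Every procedure that returns at most $p/4$ variables omits a member of $\mathcal M$ with probability at least $2/5$ under some such distribution.*

The lower bounds hold for one known covariate distribution and place no limit on computation. In particular, they apply to penalized outcome weighted learning with any penalty and tuning. The bounds in (a) and (b) agree up to constants whenever $N_2=O(N_1)$, for instance when $s=O(\log p)$.

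For an illustration, let $\delta=1/(2\sqrt s)$, let $p\ge2s$ be polynomial in $s$, and let $\varepsilon=s^{-\gamma}$. Up to logarithms, the minimax sample size has three regimes.

| Model error | Sample size |
|---|---|
| $\gamma\ge1/2$ | $s$ |
| $1/4\le\gamma\le1/2$ | $s^{2-2\gamma}$ |
| $0\le\gamma\le1/4$ | $s^{5/2-4\gamma}$ |

Without A4, exact selection is impossible. We then call a selected set $\hat{\mathcal M}$ *reliable* if $\{j\ge1:|\theta_j|\ge\delta\}\subset\hat{\mathcal M}\subset\mathcal M$.

### Theorem 2

*Let $p\ge C$, $3\le s\le p^{1/3}$ and $\varepsilon\ge C\delta>0$. Under A1–A3 and A5, the smallest sample size that permits reliable selection with probability $3/4$, uniformly over the class, lies between constant multiples of*

$$N_1+N_2\log p.$$

*Steps 1–3 with $k=s$ attain this order, with success probability at least $1-1/p$.*

For fixed $\varepsilon>0$ this order is $s\log p/\delta^3$. The next theorem shows that the same number of patients estimates the entire vector to accuracy $\delta$.

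### Theorem 3

*Assume A1–A3, $p\ge16$ and $0<\delta\le1$. Run Steps 1–2 with the largest $r_*\le\delta/3$, and select $\{j\ge1:|\hat w_j|>\delta/2\}$. Each of the following holds with probability at least $1-1/p$.*

*(a) With $k=s$ and at most $Cs\log p/\delta^3$ patients, $\|\hat w-\theta\|\le\delta/3$ and the selection is reliable.*

*(b) If A4 holds and $\delta\le s^{-1/2}$, at most $C(s+\log p)/\delta^3$ patients give $\|\hat w-\theta\|\le\delta/3$ and exact selection.*

For fixed $\varepsilon>0$, and in the ranges of Theorems 1 and 2, part (a) is therefore minimax optimal. Part (b) is optimal up to $(\log s)^{3/2}$.

## 4. Discussion

The results put a price on the goal of Song et al. (2015). Within our class, the variables of a linear rule can be found in polynomial time without a correct outcome model. But a fixed relative model error, however small, makes finding one variable almost as hard as estimating the whole rule to the accuracy of that variable's coefficient.

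We have not closed the gap of $(\log s)^{3/2}$ in Theorem 1. The procedure needs bounds on $s$, $\varepsilon$ and $L$, and its constants are not tuned for practice. The sharp dependence on a vanishing $\varepsilon$ is proved only for independent covariates. Finally, the small intercept excludes rules that treat only a rare subgroup differently. Such rules are computationally hard to learn in related noise models (Diakonikolas et al., 2022).

## Appendix: Proofs

### A.1. Upper bounds

Let $\mu=E(Y\tilde X)$. If $|\theta_0|\le1/2$, then A1 and A3 give $\mu'\theta=E(mf^2)\ge3c_1$ and $\|\mu\|\le C_0$, for constants depending only on $L$. Put

$$c_2=\min\{1/2,\ c_1/(2C_0)\},\qquad c_0=c_2/(8L),\qquad r_0=c_2/(16L).$$

Call $w$ *admissible* if $c_2\le\|\omega\|\le2$ and $|w_0|\le\|\omega\|/(2L)$. Every $w$ within $2r_0$ of $\theta$ is admissible.

**Lemma 1.** *Let $w$ be admissible, $0<b\le c_2/(2L)$, $g=w'\tilde X$ and $B=\{|g|\le b\}$. Let $v$ be a unit vector.*

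*(i) $E(|v'\tilde X|^l1_B)\le bC^{l+1}l^{l/2}$ for integers $l\ge0$.*

*(ii) $P(B)\ge cb$, and $E\{(f-g)^21_B1(|f|\le1)\}\ge cb\sin^2\angle(w,\theta)$.*

*(iii) For $|a|\le L$, an average of $N$ independent copies of $(Y-ag)v'\tilde X1_B$ is within $C\{(b\Lambda/N)^{1/2}+\Lambda/N\}$ of its mean with probability at least $1-2e^{-\Lambda}$.*

*Proof.* For (i), project $X$ onto a plane containing $\omega$ and the slopes of $v$. Then integrate the upper bound in A1 over a strip of width $2b/\|\omega\|$.

For (ii), choose a unit $e\perp\omega$ with $\beta\in\operatorname{span}(\omega,e)$. On the rectangle $\{|g|\le b,\ |e'X|\le1/L\}$, the pair $(g,e'X)$ has density at least $1/(2L)$, and $|f|\le1$. This proves the first claim. Next write $f-g=a_1g+a_2+a_3e'X$. Then

$$a_2^2+a_3^2=\|\theta-(1+a_1)w\|^2\ge\sin^2\angle(w,\theta).$$

Integrate the square over the rectangle with respect to Lebesgue measure. The cross terms vanish by symmetry, which proves the second claim.

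For (iii), note that $|Y-ag|\le|Y-\tau|+L|f|+Lb$ on $B$. By A2, (i) and Cauchy–Schwarz, the $l$th absolute moment of the summand is at most $bC^ll!$. Bernstein's inequality applies. ∎

**Lemma 2.** *Let $0<r\le2$, $k\ge1$, $|T|\le s+1$ and $\Lambda\ge\log p$. Suppose that $\theta\in\mathcal C$, and that every $w\in\mathcal C$ is admissible with*

$$\|w-\theta\|\le2r,\qquad\|(w-\theta)_{T^c}\|_1\le2r\sqrt k.$$

*Suppose also that $0\le a\le L$, $\sup|m-a|\le C(\varepsilon+r)$ and $\kappa\le c_2/(2L)$. With batches of size*

$$C_\kappa(s+k\Lambda)(r^{-2}+\varepsilon r^{-3}),\tag{1}$$

*the average $\bar w$ in Refine satisfies $\operatorname{dist}(\bar w,\mathbb R\theta)\le C'\sqrt\kappa\,r$ with probability at least $1-e^{-\Lambda}$. The constant $C'$ does not depend on $\kappa$.*

*Proof.* Condition on $w_t$. Put $g=w_t'\tilde X$ and $F=E\{(Y-ag)\tilde X1_B\}$. We have

$$\tau-ag=m(f-g)+(m-a)g,$$

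and $|(m-a)g|\le C\kappa r$ on $B$. Lemma 1 therefore gives

$$\|F\|\le Cbr,\qquad F'(\theta-w_t)\ge cb\sin^2\angle(w_t,\theta)-C\kappa br^2.\tag{2}$$

Let $\xi$ be the batch estimate of $F$ minus $F$. Apply Lemma 1(iii) to the coordinate vectors and to a $1/2$-net of the unit sphere in $\mathbb R^T$, of size at most $5^{s+1}$. For large $C_\kappa$, (1) ensures that

$$\|\xi_T\|+\sqrt k\,\|\xi\|_\infty\le\kappa br$$

in all $J$ iterations, with probability at least $1-e^{-\Lambda}$. On this event, $\xi'(w-\theta)\le2\kappa br^2$ throughout $\mathcal C$.

If $v=\operatorname{Proj}_{\mathcal C}(y+z)$, then $(v-y-z)'(v-\theta)\le0$, and hence $\|v-\theta\|^2\le\|y-\theta\|^2+2z'(v-\theta)$. Taking $y=w_t+\kappa F/b$ and $z=\kappa\xi/b$, and using (2), yields

$$\|w_{t+1}-\theta\|^2\le\|w_t-\theta\|^2-c\kappa\sin^2\angle(w_t,\theta)+C\kappa^2r^2.$$

Summing over $t$ shows that the average squared sine is at most $C\kappa r^2$. The conclusion follows because distance to a line is convex and $\|w_t\|\le3$. ∎

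Suppose that $\|\bar w-\lambda\theta\|\le d$ with $\lambda>0$. Truncation to $s$ slopes at most doubles this distance, so the output of Refine is within $4d/\lambda$ of $\theta$.

**Analysis of Step 1.** The coordinates of $Y\tilde X$ are sub-exponential. A batch of size $Cs\log p$ thus gives $(1+\sqrt s)\|\hat\mu-\mu\|_\infty\le c_1$ with probability at least $1-p^{-4}$. Then $\theta\in\mathcal C_0$, and each $w\in\mathcal C_0$ has $\mu'w\ge c_1$. Hence $\|w\|\ge2c_2$, and $w$ is admissible.

Apply Lemma 2 with $T=\{0\}$, $k=s$ and $\Lambda=4\log p$. Since $\mu'\bar w\ge c_1$, for small $\kappa$ the projection of $\bar w$ on $\mathbb R\theta$ is $\lambda\theta$ with $\lambda\ge c$. A sufficiently small $\kappa$ then gives $\|\hat w-\theta\|\le r_0$.

**Analysis of Step 2.** Suppose that $\|\hat w-\theta\|\le r=2^ir_*$, and take $\Lambda=4\log p+i$. The vector $\theta_{T^c}$ has norm at most $r$ and at most $k$ nonzero entries, so $\theta\in\mathcal C$. With $g=\hat w'\tilde X$,

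$$\frac{E(Yg)}{Eg^2}=\frac{E(mg^2)}{Eg^2}+O(r).$$

By Bernstein's inequality, a batch of size $C\Lambda/r^2$ gives $\sup|m-a|\le\varepsilon+Cr$ with probability at least $1-e^{-\Lambda}$. Lemma 2 applies, and here $\lambda\ge1-2r\ge1/2$. For a fixed small $\kappa$, the new error is at most $r/2$.

By induction, $\|\hat w-\theta\|\le r_*$, except with probability at most $4p^{-4}$. Summing (1) over the stages bounds the number of patients in Steps 1–2. When $k=s$, the bound is

$$Cs\log p\,(r_*^{-2}+\varepsilon r_*^{-3}).\tag{3}$$

Under A4, with $\delta\le s^{-1/2}$ and $r_*\ge c\delta$, we have $k\le Cr^2/\delta^2$, and the bound is

$$Cs(r_*^{-2}+\varepsilon r_*^{-3})+C\frac{\log p}{\delta^2}\Big\{(1+i_*)^2+\frac{\varepsilon}{r_*}\Big\}.\tag{4}$$

Since $(1+i_*)^2\le C/r_*$, taking $r_*\asymp\delta$ in (3) and (4) proves **Theorem 3**.

**Analysis of Step 3.** If $|\hat w_j|>r_*$, then $\theta_j\ne0$. Otherwise, zeroing $\hat w_j$ leaves a vector within $2r_*$ of $\theta$. Let $B_j$ be its band, which is independent of $X_j$ by A5.

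Let $m_0\ge1/L$ be the value of $m$ at a point where $|f|\le1$. Then

$$ES_j=m_0\theta_jE(X_j^2)P(B_j)+E\{(m-m_0)fX_j1_{B_j}\}.$$

By Lemma 1, the first term has absolute value at least $4c_3|\theta_j|r_*$, and the second at most $C_3\varepsilon r_*^2$, for constants $c_3$ and $C_3$. Choose the largest $r_*$ with $C_3\varepsilon r_*\le c_3\delta$, so that $r_*\asymp\min(1,\delta/\varepsilon)$.

By Lemma 1(iii), a batch of size $C\log p/(\delta^2r_*)\asymp N_1$ puts every $S_j$ strictly within $c_3\delta r_*$ of its mean, with probability at least $1-p^{-4}$. The threshold $2c_3\delta r_*$ then rejects every zero coefficient and selects every coefficient of size at least $\delta$.

Substituting this $r_*$ in (4) and using $s\le\delta^{-2}$ proves **Theorem 1(a)**. Substituting it in (3) proves the upper bound in **Theorem 2**. ∎

### A.2. Lower bounds: the first term

All the lower bounds use one design. The coordinates of $X$ are independent. The first $\lfloor p/2\rfloor$ are standard normal, and the others are uniform on $[-\sqrt3,\sqrt3]$. This design satisfies A1 and A5. Treatment is a fair coin independent of $(X,Y)$ and $R=AY$, so it suffices to specify the law of $Y$ given $X$.

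Put $\eta=\min(\varepsilon,1)/3$, so that $\eta\asymp\varepsilon$. Let $f^\circ$ be a homogeneous linear function with at most $s$ nonzero coefficients and coefficient norm in $[1,1.3]$. If

$$|\tau-f^\circ|\le\eta|f^\circ|,\tag{5}$$

then A3 holds for the normalized coefficient vector.

For each uniform coordinate $j$, take $f_j^\circ=X_1+2\delta X_j$ and $Y\mid X\sim N(\tau_j,1)$, where

$$\tau_j=X_1+2\delta X_j\,1(\eta|f_j^\circ|\le4\delta).$$

For $\delta\le1/(2\sqrt2)$, these laws satisfy (5), A2 and A4. Each has Kullback–Leibler divergence at most $C\delta^2\min(1,\delta/\eta)$ from the law with $Y\mid X\sim N(X_1,1)$. There are at least $p/2\ge8$ of them, with distinct supports. Fano's inequality gives error probability at least $1/3$ whenever $n\le cN_1$. This applies to both Theorems 1 and 2.

### A.3. Lower bounds: concealing one variable

Let $v,u$ be orthonormal vectors supported on the normal coordinates, and fix a uniform coordinate $j$. Put $U=v'X$, $Z=u'X$ and $V=X_j$. Suppose that

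$$b=24\delta/\eta,\qquad 2b\le h\le h_0,$$

where $h_0\le1/10$ is a small absolute constant. We compare the indices

$$f_0=U+hZ,\qquad f_1=f_0+2\delta V.$$

Note that $|2\delta V|\le4\delta$. With $G=\exp\{-f_1^2/(2h^2)\}$, define

$$\tau_0=U+hZ\,1\{|f_0|\le4h|Z|/\eta+8\delta\},\qquad\tau_1=\tau_0+\Delta,$$

$$\Delta=2\delta V\,G\,\frac{\cos(f_1/b)-\chi}{1-\chi},\qquad\chi=\frac{E\{G\cos(f_1/b)\mid U,V\}}{E(G\mid U,V)}.$$

By construction, $E(\Delta\mid U,V)=0$.

If $f_1$ is conditionally normal with variance $\sigma^2$, then reweighting its law by $G$ gives a normal law with variance $\sigma^2h^2/(\sigma^2+h^2)$. Under that conditioning, therefore,

$$|E\{G\cos(f_1/b)\}|\le\exp\Big\{-\frac{\sigma^2h^2}{2b^2(\sigma^2+h^2)}\Big\}E(G).\tag{6}$$

In particular, $|\chi|\le e^{-h^2/(4b^2)}\le1/2$ and $|\Delta|\le12\delta G$.

**Both contrasts satisfy (5).** Where the indicator equals one, $\tau_0=f_0$. Elsewhere, $|\tau_0-f_0|\le\eta|f_0|/4$ and $|f_0|\le2|f_1|$. This proves (5) for $\tau_0$. Moreover,

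$$|\Delta-2\delta V|\le4\delta\Big(\frac{|f_1|}{h}+\frac{2|f_1|}{b}\Big)\le\frac{\eta|f_1|}{2}.$$

Adding the two bounds gives $|\tau_1-f_1|\le\eta|f_1|$.

**Outcome laws.** Let $\phi$ be the standard normal density and $\nu(y)=\frac32y\,1(|y|\le1)$, so that $\int\nu=0$ and $\int y\nu=1$. Define

$$q_{0,u}(y\mid X)=\phi(y-\tau_0),\qquad q_{1,u}(y\mid X)=q_{0,u}(y\mid X)+\Delta\nu(y).$$

Since $|\tau_0|\le\frac43(|f_1|+4\delta)$ and $|\Delta|\le12\delta G$, a small $h_0$ ensures $|\Delta\nu|\le q_{0,u}/2$. Both functions are thus densities, have means $\tau_0$ and $\tau_1$, and satisfy A2.

Let $q(y\mid U)$ be the average of $q_{0,u}$ over $Z$. It depends on neither $u$ nor $j$. Let $Q$ be the resulting law of $(X,Y)$, and put $\ell_{\alpha,u}=q_{\alpha,u}/q$ for $\alpha\in\{0,1\}$. Norms and inner products of these functions are taken in $L^2(Q)$.

**Lemma 3.** *For some $I=Ch^2\min(1,h/\eta)$, with $I\le1$ when $h_0$ is small, the following hold.*

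*(i) $E_Q(\ell_{\alpha,u}\mid U,V,Y)=1$ and $\|\ell_{\alpha,u}-1\|^2\le I$.*

*(ii) Let $\tilde u\perp v$ be another such unit vector, with $\rho=u'\tilde u\in[-1/2,1/2]$. Then*

$$|\langle\ell_{1,u}-\ell_{0,u},\ \ell_{\alpha,\tilde u}\rangle|\le CIe^{-h^2/(5b^2)}.$$

*Proof.* Under $Q$, the variable $Z$ is independent of $(U,V,Y)$. The conditional mean in (i) follows from the definition of $q$ and from $E(\Delta\mid U,V)=0$.

Let $D=\tau_0-U$, and let $D^*$ be a copy formed with the same $U$ and an independent $Z$. Then $|D|\le h|Z|$. Convexity of the chi-squared divergence in its second argument gives

$$\|\ell_{0,u}-1\|^2\le Ee^{(D-D^*)^2}-1\le CE\big(D^2e^{2h^2Z^2}\big)\le Ch^2\min(1,h/\eta).$$

The last step uses the fact that, given $Z$, the event $D\ne0$ has probability at most $C\min\{1,h|Z|/\eta+\delta\}$.

For $|y|\le1$, we have $q(y\mid U)\ge ce^{-U^2}$. Also $U^2\le3f_1^2+3h^2Z^2+48\delta^2$, and $f_1$ has a bounded density given $(Z,V)$. Hence

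$$\|\ell_{1,u}-\ell_{0,u}\|^2\le C\delta^2E(G^2e^{U^2})\le C\delta^2h\le Ch^2\min(1,h/\eta).\tag{7}$$

This proves (i).

For (ii), put $\tilde Z=\tilde u'X$. Given $(U,V,\tilde Z)$, the index $f_1$ is normal with variance $h^2(1-\rho^2)\ge3h^2/4$. By (6) and the bound on $\chi$,

$$|E(\Delta\mid U,V,\tilde Z)|\le C\delta e^{-h^2/(5b^2)}E(G\mid U,V,\tilde Z).$$

Now $\ell_{1,u}-\ell_{0,u}=\Delta\nu(Y)/q(Y\mid U)$. By Jensen's inequality and the calculation in (7), its conditional expectation given $(U,V,\tilde Z,Y)$ has norm at most $C\sqrt I\,e^{-h^2/(5b^2)}$. It also has mean zero. Since $\ell_{\alpha,\tilde u}$ is a function of $(U,V,\tilde Z,Y)$, Cauchy–Schwarz with $\ell_{\alpha,\tilde u}-1$ proves (ii). ∎

Given a prior on $u$, let $\bar P_\alpha$ be the law of the whole sample when $u$ is drawn once and $Y$ then follows $q_{\alpha,u}$. Variable $j$ is outside $\mathcal M$ under $\bar P_0$ and has coefficient at least $\delta$ under $\bar P_1$. Thus $\operatorname{TV}(\bar P_0,\bar P_1)\le1/10$ rules out both exact and reliable selection with probability $3/4$.

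### A.4. Proof of Theorem 1(b) and (c)

Let $s_1=\lfloor(s-1)/2\rfloor$, and let $e_i$ denote the coordinate vectors. With independent random signs $\zeta_i$, take

$$v=\frac1{\sqrt{2s_1}}\sum_{i\le2s_1}e_i,\qquad u=\frac1{\sqrt{2s_1}}\sum_{i\le s_1}\zeta_i(e_{2i-1}-e_{2i}),\qquad h=b\sqrt{15\log s}.$$

Suppose first that $s$ exceeds a large constant and $h\le h_0$. After normalization, the first $2s_1$ coefficients are at least $0.9/(1.3\sqrt s)\ge\delta$. All the laws therefore satisfy A1–A5. We show that

$$nI\le s_1/16\quad\Longrightarrow\quad\operatorname{TV}(\bar P_0,\bar P_1)\le1/10.\tag{8}$$

At this sample size the data carry substantial information about $u$, so we do not compare either mixture with $Q$ directly. Instead we change the hypothesis one block at a time.

Split the sample into at most $nI+1\le s$ blocks, each of size at most $\lceil1/I\rceil$. Let $H_i$ be the mixture in which the first $i$ blocks follow $q_{1,u}$ and the rest follow $q_{0,u}$, with a common $u$. Let $W$ be the data outside block $i$, and let $N$ be the size of that block.

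The pair $(u,W)$ has the same law under $H_{i-1}$ and $H_i$. Writing $\Pi(\cdot\mid W)$ for the posterior of $u$, Cauchy–Schwarz gives

$$\operatorname{TV}(H_{i-1},H_i)^2\le E\Big\|\int\big(\ell_{1,u}^{\otimes N}-\ell_{0,u}^{\otimes N}\big)\,\Pi(du\mid W)\Big\|^2=E\big(K_{11}^N-K_{01}^N-K_{10}^N+K_{00}^N\big).$$

Here $K_{\alpha\alpha'}=\langle\ell_{\alpha,u},\ell_{\alpha',\tilde u}\rangle$, and $u,\tilde u$ are independent posterior draws.

We have $|K_{\alpha\alpha'}|\le1+I$ and $NI\le2$, so the integrand on the right is bounded by a constant. If $|\rho|\le1/2$, Lemma 3(ii) improves this bound to

$$CNI(1+I)^Ne^{-h^2/(5b^2)}\le Cs^{-3}.$$

It remains to bound $P(|\rho|>1/2)$. We may regard $u$ as the true direction and $\tilde u$ as a posterior draw. Compare this experiment with one in which $W$ has independent observations from $Q$, independently of $u$, and $\tilde u$ is drawn from the same kernel $\Pi(\cdot\mid W)$.

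By Lemma 3(i), the likelihood ratio between the two experiments has second moment at most $e^{nI}$. In the comparison experiment, $\rho$ is an average of $s_1$ independent signs. Hoeffding's inequality and Cauchy–Schwarz therefore give

$$P(|\rho|>1/2)\le\big(2e^{nI-s_1/8}\big)^{1/2}\le2e^{-s_1/32}.$$

Summing over the blocks,

$$\operatorname{TV}(\bar P_0,\bar P_1)\le Cs\big(s^{-3}+e^{-s_1/32}\big)^{1/2},$$

which proves (8) for large $s$.

Since $h\asymp(\delta/\varepsilon)\sqrt{\log s}$,

$$\frac{s_1}{I}\ge cs\Big(\frac1{h^2}+\frac{\varepsilon}{h^3}\Big)\ge\frac{cN_2}{(\log s)^{3/2}}.$$

Together with Section A.2, this proves (b) in the present case.

In the remaining cases Section A.2 suffices by itself. If $s$ is bounded, then $N_2\le CN_1$. If $\varepsilon=0$ or $h>h_0$, then $\varepsilon\le C\delta\sqrt{\log s}$. Using $\delta\le s^{-1/2}$, we get $N_2/(\log s)^{3/2}\le Cs\le CN_1$.

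For (c), the hypotheses ensure that (8) applies. The law $\bar P_0$ does not depend on $j$. A list of at most $p/4$ variables therefore contains some uniform coordinate $j$ with $\bar P_0$-probability at most $1/2$. Under the corresponding $\bar P_1$, that coordinate belongs to $\mathcal M$ and is listed with probability at most $3/5$. ∎

### A.5. Proof of the lower bound in Theorem 2

Take $h=2b$, which is at most $h_0$ because $\varepsilon\ge C\delta$. Let $v=e_1$ and $s_2=s-2$. Let $u=1_S/\sqrt{s_2}$, where $S$ is a uniformly random subset of size $s_2$ of $\{2,\dots,\lfloor p/2\rfloor\}$. All the laws satisfy A1–A3 and A5.

For two independent draws, $\rho=|S\cap\tilde S|/s_2$. Centered functions of two standard normal variables with correlation $\rho$ have correlation at most $|\rho|$ (Gebelein, 1941). Applying this conditionally on $(U,V,Y)$ and using Lemma 3(i), we obtain

$$0\le\langle\ell_{\alpha,u},\ell_{\alpha,\tilde u}\rangle\le1+\rho I.$$

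Hypergeometric exponential moments are bounded by the corresponding binomial ones (Hoeffding, 1963, Theorem 4). Hence

$$1+\chi^2(\bar P_\alpha,Q^n)\le Ee^{nI\rho}\le\Big(1+\frac{3s_2}{p}e^{nI/s_2}\Big)^{s_2},$$

where $\chi^2$ denotes the chi-squared divergence.

If $nI\le s_2(\log p)/6$ and $s\le p^{1/3}$, the right side is at most $\exp(3p^{-1/6})$. For large $p$, both mixtures are then within total variation $1/20$ of $Q^n$, so reliable selection with probability $3/4$ is impossible. Finally, $s_2/I\asymp N_2$ for this choice of $h$. Combining this with Section A.2 completes the proof. ∎
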